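\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Repainted Die: Proving by Pairing that Luhn-Type\\ Checksums Give Almost No Gradient Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee et al.\ (2026) showed that the gradient of the square loss varies exponentially little across a family
of Luhn-type checksums. The key step is an exact correlation formula, which they obtain by Fourier analysis on
$\Z_{10}^n$. This note proves their theorem, with the same hypotheses and constants, by a pairing argument. The
difference of two checksums is a sum of rolls of a ten-sided die whose 5 has been repainted as 0. Adding 5 to the
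first non-zero roll pairs off every outcome but one, and the outcome left over gives the correlation. The variance
bound then takes one application of Cauchy--Schwarz. No characters or eigenvalues are used. The argument also shows
that exponential decay needs no error-correcting code: over all schemes that double the first digit, the rate is
$0.6^n$, which is sharp up to a factor of $2.7$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Luhn test doubles some digits of a number, adds up the digits that result, and accepts if the total is a multiple
of ten. Each choice of the doubled positions gives a different scheme. \citet{spec2weights} certify a network, written
by a language model, that computes the test exactly. They also prove that a gradient computed from labelled examples
barely depends on which scheme in a large family supplied the labels.

That result is their Theorem~4, and it is the subject of this note. Their paper has four theorems and labels none as
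the main one. The first three follow directly from standard facts: small integers are exact in float32, Bellman--Ford
is correct, and an input that is always zero produces no gradient and no information. Theorem~4 has the paper's one
substantial derivation, so it is taken here as the main theorem.

\begin{itemize}
\item \textbf{A pairing in place of Fourier analysis.} Let $D$ be the difference of two checksums that disagree in $k$
positions. Two observations about a die give $P(D=0)+P(D=5)=0.2$ and $P(D=0)-P(D=5)=0.2^k$. Adding them gives the
correlation formula (App.~\ref{app:b}).
\item \textbf{The whole theorem.} All three parts are proved, including the size of the code
(Theorem~\ref{thm:main}). No lemma of the original paper is used.
\item \textbf{A sharp rate without a code.} Averaging the correlations, instead of bounding the largest one, gives
exponential decay directly and with the best possible base (Proposition~\ref{prop:all}).
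\end{itemize}

\section{Related work and what is new}
\label{sec:related}

\paragraph{The earlier proof.} The only earlier proof I know is that of \citet[App.~A]{spec2weights}. It expands each
centred label into nine products of tenth roots of unity, so a correlation becomes a sum over 81 pairs of
frequencies. Orthogonality at a shared position removes the unequal pairs. A character sum over a table of digit
differences then removes the even frequencies and evaluates the five odd ones. The variance is bounded, coordinate by
coordinate, through the top eigenvalue of a Gram matrix, and that eigenvalue by Gershgorin's theorem.

\paragraph{From correlations to gradients.} Measuring signal by the variance of the gradient over targets is due to
\citet{shalev2017}. \citet{takhanov2023} treat nearly orthogonal targets with the Boas--Bellman inequality. The
Cauchy--Schwarz step used below is the usual proof of Bombieri's extension of Bessel's inequality
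\citep{bombieri1971}. The same step is standard in statistical-query lower bounds \citep{szorenyi2009,feldman2012}.
The greedy code is the Gilbert--Varshamov construction \citep{gilbert1952}.

\paragraph{Pairing arguments.} Evaluating a difference of two counts by toggling the first available coordinate is a
classical use of a sign-reversing involution \citep[Sec.~2.6]{stanley2012}.

\begin{table}[ht]
\caption{What each proof uses.}
\label{tab:compare}
\centering\small
\begin{tabular}{@{}lp{5.6cm}p{4.6cm}@{}}
\toprule
step & \citet{spec2weights} & this note \\
\midrule
setting up a correlation & two Fourier expansions & subtracting the two checksums \\
the shared position & orthogonality of characters & part (a), already proved \\
the differing positions & a character sum, split by parity & one pairing \\
the variance bound & top eigenvalue and Gershgorin & Cauchy--Schwarz \\
exponential decay & a greedy code & the same code, or no code \\
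\bottomrule
\end{tabular}
\end{table}

The new material is the proof of the correlation formula (the first three rows of Table~\ref{tab:compare}) and
Proposition~\ref{prop:all}. The statement of Theorem~\ref{thm:main}, the short proof of its part (a), the table of
digit differences and the use of a greedy code all come from \citet{spec2weights}.

\section{Checksums, losses and notation}
\label{sec:setup}

\paragraph{Checksums.} Throughout, $d=(d_1,\dots,d_n)$ is uniform on $\Z_{10}^n$. Let $\sigma_0$ be the identity on
$\Z_{10}$, and let $\sigma_1=\tau$ be Luhn's doubling permutation, which sends $0,1,\dots,9$ to
$0,2,4,6,8,1,3,5,7,9$. A word $b\in\{0,1\}^n$ marks the doubled positions and defines
\[
S_b=\sum_{p=1}^n\sigma_{b_p}(d_p)\in\Z_{10},\qquad h_b=\mathbf 1[S_b=0],\qquad \tilde h_b=h_b-\tfrac1{10}.
\]
Luhn's own word is $(1,0,1,0,\dots)$. For $A\subseteq[n]$, $d_A$ denotes the digits with positions in $A$. The
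correlation of two schemes is $H_{bb'}=\langle\tilde h_b,\tilde h_{b'}\rangle=\E[\tilde h_b\tilde h_{b'}]$.

\paragraph{Losses.} A predictor $p_w(d)$ is real-valued and differentiable in its parameter vector $w$. Its loss on
scheme $b$ is $F_b(w)=\frac12\E(p_w-h_b)^2$. A plain $\E$ averages over $d$. Given a non-empty family $C$ of words,
$\E_b$ and $\E_{b'}$ average over independent uniform members of $C$, and
$\Var_{b\sim C}\nabla F_b=\E_b\|\nabla F_b-\E_{b'}\nabla F_{b'}\|^2$. All these averages are finite sums.

\section{Theory: the theorem, and its sharp form without a code}
\label{sec:theory}

Both results are proved in App.~\ref{app:proofs}.

\subsection{No signal}

\begin{theorem}[Theorem~4 of \citealp{spec2weights}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] $P(h_b=1\mid d_A)=\frac1{10}$ for each word $b$ and each proper subset $A$ of $[n]$.
\item[(b)] $H_{bb}=0.09$. If $b$ and $b'$ differ in exactly $k$ positions, where $0<k<n$, then
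$H_{bb'}=0.05\cdot0.2^k$.
\item[(c)] Suppose that all words of $C$ agree in some fixed coordinate, and that distinct words of $C$ differ in at
least $\delta n$ positions. If $\E\|\nabla_wp_w\|^2\le G^2$, then
\[
\Var_{b\sim C}\nabla F_b(w)\le G^2\Bigl(\frac{0.09}{|C|}+0.05\cdot0.2^{\delta n}\Bigr).
\]
For fixed $\delta\in(0,\frac12)$, greedy selection starting from Luhn's word yields such a $C$ with
\[
|C|\ge 2^{n-1}\Big/\sum_{i<\delta n}\binom{n-1}{i}=2^{\Omega(n)}.
\]
On this family the variance is exponentially small in $n$ whenever $G^2$ is polynomially bounded.
\end{enumerate}
\end{theorem}

\subsection{No code}

The distance condition in (c) excludes strongly correlated pairs of schemes. Such pairs are rare enough that they can
be left in.

\begin{proposition}[Sharp rate]\label{prop:all}
Let $n\ge2$ and $Q=\{b\in\{0,1\}^n:b_1=1\}$. If $\E\|\nabla_wp_w\|^2\le G^2$, then
\[
\Var_{b\sim Q}\nabla F_b(w)\le0.09\cdot0.6^{n-1}G^2.
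\]
Some predictor with $\E\|\nabla_wp_w\|^2=G^2>0$ has variance at least $\frac1{30}\,0.6^{n-1}G^2$.
\end{proposition}

For comparison, the bound of Theorem~\ref{thm:main}(c) with the guaranteed code size decays like roughly $0.77^n$ at
the best choice $\delta\approx0.16$.

\section{Discussion and limitations}
\label{sec:discussion}

\paragraph{Where the constants come from.} Doubling fixes two of the ten digits, 0 and 9. This is also why the Luhn
test has its well-known blind spot for the swap $09\leftrightarrow90$. The factor $0.2^k$ is the probability that all
$k$ positions where two schemes disagree hold a 0 or a 9. These are exactly the strings that the pairing leaves over.
The base $0.6$ is the mean of 1 and $0.2$, since two random schemes agree at a free position half of the time.

\paragraph{Limitations.} (i) No simplification is claimed for the other three theorems of \citet{spec2weights} or for
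their certificates. (ii) As in that paper, the digits are uniform and the variance is taken over a family of targets.
Nothing follows about training on the single Luhn target. (iii) The lower bound in Proposition~\ref{prop:all} uses a
predictor built for the purpose, so a given network may have much smaller variance.

\section*{Impact statement}
This note makes a known limit of gradient-based learning easier to check. It introduces no system or data, and it has
no bearing on the security of card numbers.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Choose a position outside $A$ and fix all the other digits. Since $\sigma_0$ and $\sigma_1$ are permutations, exactly
one of the ten values of the remaining digit makes $S_b=0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
\label{app:b}

By (a), $\E h_b=0.1$, so $H_{bb}=0.1\cdot0.9$. For $b\ne b'$ put $D=S_b-S_{b'}\in\Z_{10}$. Both tests accept exactly
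when $D=0$ and $h_b=1$. As $D$ depends on only $k<n$ digits, (a) gives
\begin{equation}\label{eq:reduce}
H_{bb'}=\E[h_bh_{b'}]-0.01=0.1\,P(D=0)-0.01.
\end{equation}
Each position where the words differ contributes $\pm(\tau(d_p)-d_p)$ to $D$. For $x=0,\dots,9$, the values of
$\tau(x)-x$ in $\Z_{10}$ are
\[
0,\ 1,\ 2,\ 3,\ 4,\ 6,\ 7,\ 8,\ 9,\ 0,
\]
and a change of sign only reverses this list. So $D$ is the sum of $k$ independent rolls of a fair die with faces
$0,\dots,9$ whose 5 has been repainted as 0.

The repainting changes nothing modulo 5, so $D$ is uniform modulo 5:
\[
P(D=0)+P(D=5)=0.2.
\]
Now add 5 to the first non-zero roll. This exchanges $1\leftrightarrow6$, $2\leftrightarrow7$, $3\leftrightarrow8$ and
$4\leftrightarrow9$, so it pairs off equally likely sequences of rolls whose sums differ by 5. Only the all-zero
sequence is unpaired, and its sum is 0. Hence
\[
P(D=0)-P(D=5)=0.2^k.
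\]
Adding the two equations gives $P(D=0)=0.1+0.5\cdot0.2^k$, and \eqref{eq:reduce} gives $H_{bb'}=0.05\cdot0.2^k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(c)}

Put $g=\nabla_wp_w$ and $a_b=\E[\tilde h_bg]$. Then $\nabla F_b=\E[(p_w-0.1)g]-a_b$, so the variance of $\nabla F_b$
equals that of $a_b$, which is at most $V:=\E_b\|a_b\|^2$.

The words of $C$ share a coordinate, so (b) covers every pair and shows $H_{bb'}\ge0$. Let
$\rho=\max_{b\in C}\E_{b'}H_{bb'}$. Apply Cauchy--Schwarz to the identity
$V=\E\bigl[g\cdot\E_b[\tilde h_ba_b]\bigr]$:
\[
V^2\le G^2\,\E_b\E_{b'}\bigl[H_{bb'}\,a_b\cdot a_{b'}\bigr]
\le G^2\,\E_b\E_{b'}\Bigl[H_{bb'}\,\frac{\|a_b\|^2+\|a_{b'}\|^2}{2}\Bigr]\le G^2\rho V.
\]
So for every family with a shared coordinate,
\begin{equation}\label{eq:var}
\Var_{b\sim C}\nabla F_b\le G^2\rho.
\end{equation}
By (b) and the distance condition, $\rho\le0.09/|C|+0.05\cdot0.2^{\delta n}$. This is the stated bound.

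\emph{The code.} Start from Luhn's word. While possible, add a word with first bit 1 at distance at least $\delta n$
from all words chosen so far. At the end, each of the $2^{n-1}$ words with first bit 1 is at distance less than
$\delta n$ from a chosen word. Thus $|C|\,N\ge2^{n-1}$, where $N=\sum_{i<\delta n}\binom{n-1}{i}$.

It remains to give the standard estimate of $N$. Let $\theta=\delta^\delta(1-\delta)^{1-\delta}$, which exceeds
$\frac12$ by strict convexity of $x\log x$. Since $\delta<1-\delta$, we have
$\theta^n\le\delta^i(1-\delta)^{n-i}$ for $i<\delta n$. So
$N\theta^n\le\sum_{i=0}^n\binom ni\delta^i(1-\delta)^{n-i}=1$, and
$2^{n-1}/N\ge\frac12(2\theta)^n=2^{\Omega(n)}$. Both terms in the bound on $\rho$ are therefore exponentially small,
and they remain so after multiplication by a polynomial $G^2$. \qed

\subsection{Proof of Proposition~\ref{prop:all}}

For $b,b'\in Q$, the two cases of Theorem~\ref{thm:main}(b) combine into
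\[
H_{bb'}=0.04\cdot\mathbf 1[b=b']+0.05\prod_{p=2}^n0.2^{\mathbf 1[b_p\ne b'_p]}.
\]
For fixed $b$ and uniform $b'$, the factors of the product are independent with mean $0.6$. Hence
$\rho=0.04\cdot0.5^{n-1}+0.05\cdot0.6^{n-1}\le0.09\cdot0.6^{n-1}$, and \eqref{eq:var} gives the upper bound.

For the lower bound, let $s_b=(-1)^{b_2}$, $g=\E_b[s_b\tilde h_b]$ and $p_w=wg$ with $w$ a scalar. Multiplying by
$s_{b'}$ changes the mean of the factor $p=2$ from $0.6$ to $0.4\,s_b$. So
\[
a_b=\E_{b'}[s_{b'}H_{bb'}]=\lambda s_b,\qquad
\lambda=0.04\cdot0.5^{n-1}+0.05\cdot0.4\cdot0.6^{n-2}\ge\tfrac1{30}\,0.6^{n-1}.
\]
Then $G^2:=\E g^2=\E_b[s_ba_b]=\lambda$. Since $s_b$ is a uniform sign, the variance is $\lambda^2=\lambda G^2$. \qed

\end{document}
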